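# HOW MUCH DOES A SPARSE KRONECKER FACTOR HELP IN ESTIMATING A DENSE ONE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of an arbitrary $q\times q$ factor $B$ of a Kronecker covariance $A\otimes B$ from $n$ Gaussian samples. The $p\times p$ factor $A$ is unknown, the graph of $A^{-1}$ has maximum degree at most $d$, and no eigenvalue condition is imposed. Assume that $nq\le p$ and that $n$ exceeds an absolute constant, and write the minimax relative error as $\sqrt{q/(np_{\rm eff})}$. The effective number of rows $p_{\rm eff}$ is known to be of order $p$ when $A$ is given, and of order $nq$, up to logarithms, when $A$ is unrestricted. We prove that $p_{\rm eff}=\min\{p,(nq)^4\}$, up to logarithmic factors, when $d$ is polylogarithmic in $p$ and at least $\max(6,\log p)$. For every fixed $d\ge6$, the rate available with known $A$ is attainable if $(nq)^4\ge p\log^3p$ and unattainable if $(nq)^4\log^2p=o(p)$.

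***Index Terms***: Kronecker product, minimax rate, nuisance parameter, graphical model, deconvolution

## 1. INTRODUCTION

Matrix-valued data in genomics, imaging and communications are often given a separable covariance

$$\Sigma=A\otimes B, \tag{1}$$

where the $p\times p$ matrix $A$ describes the rows and the $q\times q$ matrix $B$ describes the columns. Frequently only one factor is plausibly sparse. For example, the rows may be thousands of genes linked by a sparse network, while the columns are a few tissues with arbitrary correlations. If $A$ were known, $n$ samples would supply $np$ independent rows, and $B$ could be estimated with relative error $\sqrt{q/(np)}$. We call this the *oracle rate*. Correlation among genes can destroy most of this sample size [2].

Tsiligkaridis and Hero [1] proposed an $\ell_1$-penalized flip-flop algorithm for (1). They observed in simulations that sparsity of one precision factor reduces the overall error markedly even when the other factor is dense. We ask how much of that benefit can reach the dense factor itself.

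Existing theory leaves this open. The high-dimensional analyses of penalized estimators [3, 4, 5, 6] assume bounded spectra. Under that assumption the plain average of the column Gram matrices already attains the oracle rate, so sparsity of $A^{-1}$ is not needed for estimating $B$. Yet sparsity does not bound the spectrum: a strongly correlated Markov chain has a tridiagonal precision matrix and behaves like a single row. Franks, Oliveira, Ramachandran and Walter [7] removed all spectral assumptions; see also [8]. They showed that for unrestricted $A$ the optimal error is $\sqrt{q/(n\min\{p,nq\})}$, up to logarithms. Without structure, then, at most about $nq$ rows are useful.

Our first contribution is an estimator that makes use of about $\min\{p/d,\ (nq)^4/(d\log p)^3\}$ rows when $A^{-1}$ has degree at most $d$. It requires $nq\le p$ and $n$ above an absolute constant. It needs no bound on eigenvalues or edge strengths.

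Our second contribution is a lower bound, valid for $d\ge6$, $nq\le p$ and all $n\ge1$. It shows that the exponent four is optimal once $d\ge\log p$. For each fixed $d\ge6$, the two bounds place the threshold for the oracle rate at $nq=p^{1/4}$, up to logarithms. This is far above the size $nq\asymp d\log p$ at which the nodewise regressions become accurate.

Several tools are borrowed. Best-subset regression without eigenvalue conditions follows Misra, Vuffray and Lokhov [9]. We use Maurey's sampling argument [10] and the two-sided sketch of [11]. Removing a low-rank part to reduce variance is the idea behind Hutch++ [12]. Matching characteristic functions at low frequencies is a known route to lower bounds for a noise variance [13, 14]. To our knowledge, the cross-Gram correction of Section 4 and the sparse graph construction of Section 6 are new.

## 2. NOTATION

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $K^+$ for the pseudoinverse. The singular values of $K$ are $\sigma_1(K)\ge\sigma_2(K)\ge\cdots$, and

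$$\tau_r(K)=\Big(\sum_{j>r}\sigma_j(K)^2\Big)^{1/2}.$$

This is the Frobenius distance from $K$ to the matrices of rank at most $r$, so it is 1-Lipschitz. For the true row covariance $A$, put $\|v\|_A^2=v^TAv$ and $\bar M=A^{1/2}MA^{1/2}$.

For densities, $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. Recall that $\mathrm{TV}\le H$ and that $H^2$ is subadditive over products.

The letters $c,C$ denote positive absolute constants that may change between lines. An event is *likely* if its probability is at least $0.995$. Standard Gaussian concentration and singular value bounds are taken from [15].

## 3. MINIMAX FRAMEWORK

We observe $X_t=A^{1/2}Z_tB^{1/2}$ for $t=1,\dots,n$, where the $Z_t$ are independent $p\times q$ standard Gaussian matrices. The matrix $B$ is any positive definite matrix. The matrix $A$ belongs to

$$\mathcal A(p,d)=\{A\succ0:\ \text{each row of }A^{-1}\text{ has at most }d\text{ nonzero off-diagonal entries}\}.$$

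Throughout, $q\ge2$, $d\ge1$, and

$$N:=nq\le p,\qquad \kappa:=d\log p.$$

Since $B$ is identified only up to scale, we use the loss

$$\Delta(\hat B,B)=\min_{\alpha>0}\big\|\log(\alpha B^{-1/2}\hat BB^{-1/2})\big\|$$

and its Frobenius analogue $\Delta_F$. Both obey the triangle inequality, and $\Delta_F\le\sqrt q\,\Delta$. Let $\mathcal R$ be the infimum of all $\delta$ such that some estimator has $\Delta\le\delta$ with probability at least $0.9$ for every admissible $(A,B)$. Define $p_{\rm eff}=q/(n\mathcal R^2)$.

We use three results from the literature.

**Lemma 1.**

*(a) ([8, Theorem 1], with two modes of size $q$.) Suppose that $m\ge m_0$ samples of size $q\times q$ follow the model above, with arbitrary positive definite factors, where $m_0$ is an absolute constant. It is likely that the maximum likelihood column factor $\tilde B$ satisfies $\frac12\tilde B\preceq\alpha B\preceq2\tilde B$ for some $\alpha>0$. For $m\ge C\log^2q$ this also follows from [7].*

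*(b) ([16, Theorems 10.5 and 10.6].) Let $K$ be $p\times p$ and let $G$ be a $p\times2s$ standard Gaussian matrix, with $2\le s\le p/2$. Let $E$ be the residual of $K$ after orthogonal projection onto the range of $KG$. Then*

$$\mathbb E\|E\|_F\le2\tau_s(K),\qquad \mathbb E\|E\|\le3\sigma_{s+1}(K)+4\tau_s(K)/\sqrt s.$$

*(c) ([17, Theorem 3.1].) Let $y_1,\dots,y_h\in\mathbb R^D$ be i.i.d., with $(\mathbb E\langle y,v\rangle^4)^{1/2}\le L\,\mathbb E\langle y,v\rangle^2<\infty$ for all $v$. With probability at least $1-\delta$, for all $v$,*

$$\frac1h\sum_j\langle y_j,v\rangle^2\ge\Big(1-7L\sqrt{(D+2\log(2/\delta))/h}\Big)\,\mathbb E\langle y,v\rangle^2 .$$

## 4. CROSS-GRAM FORMULATION

Put $m=\lfloor n/7\rfloor$, $k=mq$ and $r=\lfloor k/16\rfloor$. In Sections 4 and 5 we assume $n\ge n_0$ for a large absolute constant $n_0$. Thus $k$ is large and $N/14\le k\le N$.

For any fixed $M$, the matrix $X_t^TMX_t$ has mean $(\operatorname{tr}\bar M)B$. The task is to choose $M$ so that its fluctuations are small.

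**Lemma 2.** *Let $M$ be fixed, with $\|\bar M\|_F\le\beta$ and $\|\bar M\|\le\beta/\sqrt k$. Let $\hat B=\frac1{2m}\sum_{t=1}^mX_t^T(M+M^T)X_t$. It is likely that*

$$\|B^{-1/2}\hat BB^{-1/2}-(\operatorname{tr}\bar M)I\|\le C\beta\sqrt{q/m}.$$

*Proof.* For a unit vector $v$, the quadratic form of $B^{-1/2}\hat BB^{-1/2}$ is $\frac1m\sum_t(Z_tv)^T\bar M(Z_tv)$. Apply the Hanson–Wright inequality on a $1/4$-net of the sphere with at most $9^q$ points. The deviation is at most $C(\|\bar M\|_F\sqrt{q/m}+\|\bar M\|q/m)$, and $q/(m\sqrt k)\le\sqrt{q/m}$. □

The norm $\|\bar M\|_F$ is unknown, but it can be estimated from the cross-Gram matrix $X_s^TMX_t$ of independent samples. The next lemma shows that, apart from $r$ singular values, this estimate is rarely too small. Its exponent $k^2$ will let us search among $e^{ck^2}$ candidates for $M$.

**Lemma 3.** *Let $K$ be a fixed $p\times p$ matrix, and let $G,G'$ be independent $p\times k$ standard Gaussian matrices. Then*

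$$\mathbb P\{\|G^TKG'\|_F<k\,\tau_r(K)/3\}\le2e^{-ck^2}.$$

*Proof.* We may assume $\tau_r(K)>0$. Obtain $\tilde K$ by capping the singular values of $K$ at $\sigma_r(K)$, and put $f=\|\tilde K\|_F$. Then $f\ge\tau_r(K)$ and $\|\tilde K\|\le f/\sqrt r$. Also $\tilde K=TK$ for a contraction $T$.

The Gaussian Poincaré inequality gives $\mathbb E\|\tilde KG'\|_F\ge f\sqrt{k-1}$. Chevet's inequality gives $\mathbb E\|\tilde KG'\|\le f+\sqrt k\|\tilde K\|\le6f$. With $s=\lfloor k/900\rfloor$,

$$\mathbb E\,\tau_s(\tilde KG')\ge \mathbb E\|\tilde KG'\|_F-\sqrt s\,\mathbb E\|\tilde KG'\|\ge\tfrac34f\sqrt k.$$

The function $G'\mapsto\tau_s(\tilde KG')$ is $(f/\sqrt r)$-Lipschitz. Hence, outside probability $e^{-kr/32}$,

$$\tau_s(KG')\ge\tau_s(\tilde KG')\ge f\sqrt k/2.$$

Condition on such a $G'$, and put $w_j=\min\{\sigma_j(KG'),\sigma_s(KG')\}^2$. Then $\|G^TKG'\|_F^2\ge\sum_jw_j\chi_j$, where the $\chi_j$ are independent chi-square variables with $k$ degrees of freedom. We have $\sum w_j\ge kf^2/4$ and $\sum w_j^2\le(\sum w_j)^2/s$. By the lower tail bound of [18, Lemma 1],

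$$\sum_j w_j\chi_j\ge\frac k2\sum_j w_j\ge k^2f^2/8$$

outside probability $e^{-ks/16}$. □

## 5. ALGORITHM

Nodewise regression gives a first choice of $M$. Its errors are small row by row, but they may be strongly correlated across rows. Step 4 below cancels them by minimizing a cross-Gram matrix, and Step 5 removes the low-rank part that Lemma 3 does not control. The absolute constants $C_1$ and $C_*$ are fixed in the proof of Theorem 1.

**Algorithm 1** Cross-Gram Estimator

**Input:** $X_1,\dots,X_n$ and $d$. **Output:** $\hat B$.

1. Form disjoint groups $0,\dots,6$ of $m$ samples each. Compute $\tilde B$ of Lemma 1(a) from the first $q$ rows of group 0. For $g=1,\dots,5$, let $Y_g$ be the $p\times k$ concatenation of the matrices $X_t\tilde B^{-1/2}$ in group $g$.

2. If $k<C_*\kappa$ or $k>p/(C_*d)$, let $M_2$ be the inverse of the leading $r\times r$ block of $Y_1Y_1^T$, padded with zeros, and go to Step 6.

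3. For each $i$, let $\hat v_i$ minimize $\|Y_1^Tv\|$ over the $(d+1)$-sparse vectors $v$ with $i$th entry 1. Set
$$\hat\ell_i=\sqrt k\,\hat v_i/\|Y_1^T\hat v_i\|,\qquad M_0=\frac1p\sum_i\hat\ell_i\hat\ell_i^T.$$

4. Let $\mathcal U$ be the set of $2d$-sparse vectors $u$ with $\|Y_1^Tu\|^2\le C_1\kappa$, and let $\mathcal K=\operatorname{conv}\{uu^T:u\in\mathcal U\}$. Set
$$\hat Q\in\arg\min_{Q\in\mathcal K}\|Y_2^T(M_0-Q)Y_3\|_F,\qquad M_1=M_0-\hat Q.$$

5. Let $Y_4'$ consist of the first $4r$ columns of $Y_4$. Set
$$M_2=M_1-M_1Y_4'\,(Y_5^TM_1Y_4')^+\,Y_5^TM_1 .$$

6. Return $\hat B=\frac1{2m}\sum_tX_t^T(M_2+M_2^T)X_t$, summed over group 6. If this is not positive definite, return $I$.

### 5.1. Computational Complexity

Step 3 consists of $p^{O(d)}$ least-squares problems. Step 4 is convex, and the proof below tolerates an additive error $C\kappa/k$ in its objective. On the event (3), the image of $\mathcal K$ under $Q\mapsto Y_2^TQY_3$ has diameter $O(\kappa)$. Hence $k^2$ Frank–Wolfe iterations on the squared objective suffice [19]. Each iteration solves at most $p^{2d}$ generalized eigenvalue problems of size $2d$. Apart from computing $\tilde B$, the algorithm therefore uses $p^{O(d)}$ elementary matrix operations, whatever the conditioning of $A$ and $B$.

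### 5.2. Convergence Analysis

**Theorem 1.** *Let $n\ge n_0$ and $N=nq\le p$, and put*

$$P_-=\max\Big\{N,\ \min\Big(\frac pd,\ \frac{N^4}{(d\log p)^3}\Big)\Big\}.$$

*For every $A\in\mathcal A(p,d)$ and every $B\succ0$, Algorithm 1 satisfies, with probability at least $0.9$,*

$$\Delta(\hat B,B)\le C\sqrt{\frac q{nP_-}}.$$

*Proof.* We use fewer than twenty likely events, each conditionally on the earlier groups.

Condition on group 0 and on the event of Lemma 1(a). Replacing $(A,B)$ by $(A/\alpha,\alpha B)$, we may write

$$Y_g=A^{1/2}G_gW,\qquad \tfrac12I\preceq W^TW\preceq2I. \tag{2}$$

Here $W$ is a fixed $k\times k$ matrix, and the $G_g$ are independent $p\times k$ standard Gaussian matrices.

Suppose first that Step 2 applies. Then $P_-\le CN$. The nonzero eigenvalues of $\bar M_2$ are those of $(GWW^TG^T)^{-1}$ for an $r\times k$ standard Gaussian $G$. It is likely that they all lie in $[c/k,C/k]$. So $\operatorname{tr}\bar M_2\ge c$, and Lemma 2 with $\beta=C/\sqrt k$ gives $\Delta\le C/n=C\sqrt{q/(nN)}$, as required.

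From now on $C_*\kappa\le k\le p/(C_*d)$. Put

$$\theta=\kappa/k,\qquad\rho=\sqrt{d/p}+\kappa^{3/2}/k^2 .$$

Both $\theta$ and $\sqrt k\rho$ are as small as we wish if $C_*$ is large. By a union bound over supports, it is likely that for $g=1,2,3$ and all $2d$-sparse $v$,

$$\tfrac k2\|v\|_A^2\le\|G_g^TA^{1/2}v\|^2\le2k\|v\|_A^2,\qquad\text{and so}\qquad\tfrac k4\|v\|_A^2\le\|Y_g^Tv\|^2\le4k\|v\|_A^2. \tag{3}$$

In particular, $\frac14\le\|\hat\ell_i\|_A^2\le4$ and $\operatorname{tr}\bar M_0\ge\frac14$.

*Regression.* Let $\Theta=A^{-1}$ and $v_i=\Theta e_i/\Theta_{ii}$. This vector is feasible in Step 3. Since $Av_i$ is a multiple of $e_i$, it is $A$-orthogonal to every vector whose $i$th entry vanishes. Consequently $Y_1^Tv_i$ is independent of the rows of $Y_1$ other than row $i$. Its covariance is at most $2\|v_i\|_A^2I$.

Let $\Pi_S$ project onto the span of the rows of $Y_1$ indexed by $S$. Chi-square tails and a union bound make it likely that

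$$\|\Pi_SY_1^Tv_i\|^2\le C\kappa\|v_i\|_A^2\qquad\text{whenever } i\notin S\text{ and }|S|\le2d.$$

The error $w_i=\hat v_i-v_i$ is supported on such a set $S$. Optimality of $\hat v_i$ gives

$$\|Y_1^Tw_i\|^2\le-2\langle Y_1^Tv_i,Y_1^Tw_i\rangle\le2\|\Pi_SY_1^Tv_i\|\,\|Y_1^Tw_i\|.$$

Write $\hat\ell_i=a_i+u_i$, where $a_i$ and $u_i$ are the corresponding multiples of $v_i$ and $w_i$. By orthogonality, $\|a_i\|_A\le\|\hat\ell_i\|_A\le2$. Therefore $\|Y_1^Tu_i\|^2\le C_1\kappa$ for an absolute constant $C_1$, which we use in Step 4. Thus $u_i\in\mathcal U$, and

$$Q_0:=\frac1p\sum_iu_iu_i^T\in\mathcal K.$$

By (3), every $u\in\mathcal U$ has $\|u\|_A^2\le C\theta$. So every $Q\in\mathcal K$ has $\operatorname{tr}\bar Q\le C\theta$.

Let $P$ and $U$ have columns $A^{1/2}a_i$ and $A^{1/2}u_i$. The entry $(P^TP)_{ij}$ is a multiple of $\Theta_{ij}$ and has modulus at most 4. Hence $\|P\|^2\le4(d+1)$ and $\|PP^T\|_F^2\le16p(d+1)$. Also $\|U\|_F^2\le Cp\theta$. It follows that

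$$K_0:=\bar M_0-\bar Q_0=\frac1p(PP^T+PU^T+UP^T)\qquad\text{satisfies}\qquad\|K_0\|_F\le C\sqrt{d/p}. \tag{4}$$

*Cross-Gram correction.* We claim that

$$\tau_r(\bar M_1)\le C\rho. \tag{5}$$

Condition on groups 0 and 1. Since $\mathbb E\|G_2^TK_0G_3\|_F^2=k^2\|K_0\|_F^2$, it is likely that the objective in Step 4 is at most $Ck\rho$ at $Q_0$. The same bound then holds at $\hat Q$, and (2) gives

$$\|G_2^T\bar M_1G_3\|_F\le Ck\rho. \tag{6}$$

On each support of size $2d$, the set $\mathcal U$ is a ball in the norm $\|Y_1^T\cdot\|$. Choose a net of each such ball whose mesh is $1/k$ times the radius. The union $\mathcal U_0$ of these nets has at most $(3kp)^{2d}\le e^{C\kappa}$ points.

Let $s=\lfloor c_1k^2/\kappa\rfloor$, and let $\mathcal L$ be the set of averages of $s$ matrices $uu^T$ with $u\in\mathcal U_0$. Then $|\mathcal L|\le e^{Cc_1k^2}$, and $\mathcal L$ does not depend on groups 2 and 3. Fix $c_1$ small. By Lemma 3 it is likely that

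$$\tau_r(\bar M_0-\bar Q)\le\frac3k\|G_2^T(\bar M_0-\bar Q)G_3\|_F\qquad\text{for all }Q\in\mathcal L. \tag{7}$$

Consider the Hilbert norm

$$|Q|_\star^2=\|\bar Q\|_F^2+k^{-2}\|G_2^T\bar QG_3\|_F^2.$$

By (3), $|uu'^T|_\star\le C\|u\|_A\|u'\|_A$ for $2d$-sparse $u,u'$. So each $uu^T$ with $u\in\mathcal U$ has norm at most $C\theta$, and rounding $u$ to the net moves it by at most $C\theta/k$.

The matrix $\hat Q$ is a convex combination of such matrices. An average of $s$ independent draws from that combination has mean squared error at most $C\theta^2/s$. Hence some $Q'\in\mathcal L$ satisfies

$$|\hat Q-Q'|_\star\le C\theta/\sqrt s+C\theta/k\le C\kappa^{3/2}/k^2\le C\rho .$$

Combining this with (7) and (6) proves the claim:

$$\tau_r(\bar M_1)\le\tau_r(\bar M_0-\bar Q')+C\rho\le\frac3k\|G_2^T\bar M_1G_3\|_F+C\rho\le C\rho.$$

*Deflation.* Let the columns of $O$ be an orthonormal basis for the range of $A^{1/2}M_1Y_4'$, and put $E=(I-OO^T)\bar M_1$. By (2), this is the range of $\bar M_1G$ for a $p\times4r$ standard Gaussian $G$. Apply Lemma 1(b) with $s=2r$, using (5) and $\sigma_{2r+1}\le\tau_r/\sqrt r$. By Markov's inequality it is likely that

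$$\|E\|_F\le C\rho,\qquad\|E\|\le C\rho/\sqrt k.$$

The matrix $W^TG_5^TO$ has full column rank almost surely. Write $A^{1/2}M_1Y_4'=OR$, where $R$ has full row rank. Then $(W^TG_5^TOR)^+=R^+(W^TG_5^TO)^+$ and $RR^+=I$, so

$$\bar M_2=\bar M_1-O(W^TG_5^TO)^+W^TG_5^T\bar M_1=E-O(W^TG_5^TO)^+W^TG_5^TE .$$

Since $O$ has at most $k/4$ columns, it is likely that

$$\sigma_{\min}(G_5^TO)\ge\frac{\sqrt k}4,\qquad\|G_5^TE\|_F\le C\sqrt k\|E\|_F,\qquad\|G_5^TE\|\le C(\sqrt k\|E\|+\|E\|_F).$$

Therefore

$$\|\bar M_2\|_F\le C\rho,\qquad\|\bar M_2\|\le C\rho/\sqrt k. \tag{8}$$

It remains to bound the trace from below. The range of $\bar M_1-\bar M_2$ lies in that of $O$, and $\bar M_1\preceq K_0+\bar Q_0$. By (4) and (8),

$$\operatorname{tr}(\bar M_1-\bar M_2)=\operatorname{tr}O^T(\bar M_1-\bar M_2)O\le\operatorname{tr}\bar Q_0+\sqrt{4r}\,(\|K_0\|_F+\|\bar M_2\|_F)\le C(\theta+\sqrt k\rho).$$

Also $\operatorname{tr}\bar M_1\ge\frac14-C\theta$. Thus $\operatorname{tr}\bar M_2\ge\frac18$ for large $C_*$.

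Lemma 2 and (8) now bound the relative error by $C\rho\sqrt{q/m}=C\sqrt k\rho/m$. This is small, so $\hat B\succ0$ and $\Delta(\hat B,B)\le C\rho\sqrt{q/n}$. Finally, $\rho^2\le C/P_-$ in the present regime. □

## 6. STATISTICAL LIMITS

**Theorem 2.** *Let $d\ge6$, $n\ge1$ and $N=nq\le p$. Put*

$$P_0=N^4\log^2p,\qquad\gamma=\frac2{\lfloor d/3\rfloor+1},\qquad P_+=\min\{p,\ P_0^{1-\gamma}p^\gamma\}.$$

*For every estimator $\hat B$ there are $A\in\mathcal A(p,d)$ and $B\succ0$ such that, with probability at least $1/4$,*

$$\Delta(\hat B,B)\ge\frac{\Delta_F(\hat B,B)}{\sqrt q}\ge c\sqrt{\frac q{nP_+}} .$$

*The graph of $A^{-1}$ can be taken to have at most $Cp$ edges.*

In the construction, every row is a near copy of one of about $N^2$ root rows. The small increments between copies are contaminated by sparse random multiples of the roots. A slight change in the law of this contamination then imitates a change in $B$.

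We first build the contamination in one dimension. For $a>0$ and $t\in[-1,1]$, define

$$\zeta=\frac18\sum_{l\ne0}\frac{(-1)^{l+1}}{l^2}(\delta_{la}-\delta_0),\qquad\lambda_t=\delta_0+\frac18\sum_{l\ne0}\frac1{l^2}(\delta_{la}-\delta_0)+t\zeta .$$

Each $\lambda_t$ is a probability measure, since its masses away from zero are nonnegative and sum to at most $\pi^2/12$. The signed measure $\zeta$ acts on Gaussian densities almost exactly as an infinitesimal increase in variance.

**Lemma 4.** *If $\phi$ is the $\mathcal N(0,\sigma^2)$ density and $a\le\sigma$, then*

$$\Big\|\zeta*\phi-\frac{a^2}{16}\phi''\Big\|_1\le Ce^{-\sigma^2/a^2}.$$

*Proof.* By scaling, take $\sigma=1$. For $|u|\le\pi$ we have the Fourier series

$$u^2=4\sum_{l\ge1}(-1)^{l+1}\frac{1-\cos lu}{l^2}.$$

So the function $f=\zeta*\phi-a^2\phi''/16$ has Fourier transform

$$\hat f(\omega)=\tfrac1{16}\big[(a\omega)^2-\operatorname{dist}(a\omega,2\pi\mathbb Z)^2\big]e^{-\omega^2/2}.$$

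This is Lipschitz and vanishes for $|\omega|\le\pi/a$. Almost everywhere else, $|\hat f|+|\hat f'|\le Ce^{-\omega^2/4}$. Cauchy–Schwarz and Plancherel give

$$\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)\le Ce^{-1/a^2}.\qquad□$$

**Lemma 5.** *Under the assumptions of Theorem 2, there is a prior on $\mathcal A(p,d)$, supported on graphs with at most $Cp$ edges, with the following property. Let $\mathbb Q_B$ be the law of the data when $A$ is drawn from the prior. If $B$ and $B'$ have spectra in $[\frac12,2]$, then*

$$\mathrm{TV}(\mathbb Q_B,\mathbb Q_{B'})\le0.1+C\sqrt{nP_+}\,\|B-B'\|_F .$$

*Proof.* Let $C_2$ be a large absolute constant. If $P_0>p/C_2$, then $P_+\ge p/C_2$. In that case take $A=I$ and apply Pinsker's inequality.

Assume now that $P_0\le p/C_2$. Let $x_i\in\mathbb R^N$ be the $i$th row of $[X_1,\dots,X_n]$. Put $V=I_n\otimes B$, $V'=I_n\otimes B'$ and $\Gamma=V'-V$, so that $\|\Gamma\|_F=\sqrt n\|B-B'\|_F$. If $A^{-1}=L^TL$, the vectors $(Lx)_i=\sum_jL_{ij}x_j$ are i.i.d. $\mathcal N(0,V)$.

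Set

$$h=C_3N^2,\quad R=C_4N,\quad a^2=\frac1{4R\log(C_5p)},\quad J=\lfloor d/3\rfloor-1,\quad\mu=\frac18\Big(\frac{P_0}p\Big)^{1/(J+2)} .$$

The integers $C_3,C_4,C_5$ are large absolute constants, chosen in that order and before $C_2$. Note that $\gamma=2/(J+2)$.

*The prior.* The *type* of row $i$ is its residue modulo $h$, taken in $\{1,\dots,h\}$. Draw $g_1,\dots,g_h$ independently with density $\cos^2(\pi t/2)$ on $[-1,1]$.

Given $g$, each row $i>h$ independently receives $\ell_i$ *jumps*, where

$$\mathbb P(\ell_i=\ell)=b_\ell\propto\mu^\ell/\ell!,\qquad0\le\ell\le J.$$

Each jump independently has a uniform type $j$ and a size $y\sim\lambda_{g_j}$. Assign to each jump a *source* row of its type, using no row twice. For a small $\varepsilon>0$, define $L$ by

$$(Lx)_i=x_i\quad(i\le h),\qquad(Lx)_i=\frac{x_i-x_{i-h}}\varepsilon-\sum_{\text{jumps of }i}y\,x_{\rm source}\quad(i>h),$$

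and set $A^{-1}=L^TL$. Each row of $L$ has at most $J+2$ nonzero entries, and each column has at most three. So the graph has degree at most $3(J+1)\le d$.

We set $A=I$ instead in three exceptional cases.

- *The sources cannot be assigned.* Each $\ell_i$ is stochastically dominated by a Poisson variable of mean $\mu\le1/8$. By Chernoff's bound, a given type has more than $p/(2h)$ jumps with probability at most $e^{-p/(4h)}$. Since $p/h\ge\sqrt{C_2p}\,\log p/C_3$, this case has probability at most $0.01$.
- *The graph has more than $Cp$ edges.* The expected number of edges is at most $\sum_i\mathbb E(\ell_i+2)^2=O(p)$. So this case has probability at most $0.01$ for large $C$.
- *The matrix $L$ is singular.* This is handled next.

*The limit $\varepsilon\to0$.* The data are in fixed linear bijection with

$$\xi_j=x_j\quad(j\le h),\qquad w_i=(x_i-x_{i-h})/\varepsilon\quad(i>h).$$

A row of type $j$ equals $\xi_j$ plus $\varepsilon$ times a sum of $w$'s. For fixed jumps, the map $(\xi,w)\mapsto Lx$ therefore converges to the invertible map

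$$(\xi,w)\mapsto\Big(\xi,\ \big(w_i-\textstyle\sum_{\text{jumps of }i}y\,\xi_{\rm type}\big)_{i>h}\Big).$$

Hence $L$ is invertible for small $\varepsilon$, and the Gaussian law of $(\xi,w)$ converges in total variation. Whitening the columns shows that the distance to the limit does not depend on $B$.

By dominated convergence, we can fix $\varepsilon$ so that every $\mathbb Q_B$ is within $0.03$ of the following limit law $\mathbb Q_B^*$. The $\xi_j$ are i.i.d. $\mathcal N(0,V)$ and independent of $g$. Given $(\xi,g)$, the $w_i$ are i.i.d. with density

$$F_{V,g}=\sum_{\ell=0}^Jb_\ell\,\phi_V*\nu_g^{*\ell},\qquad\nu_g=\frac1h\sum_{j=1}^h(\lambda_{g_j})_{\xi_j}.$$

Here $\phi_V$ is the $\mathcal N(0,V)$ density, and $(\cdot)_\xi$ denotes the image of a measure under $y\mapsto y\xi$.

*The roots.* The laws of $\xi$ under $B$ and $B'$ are within $C\sqrt h\|\Gamma\|_F$ in total variation. Under $B$, with probability at least $0.98$,

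$$\max_j\|\xi_j\|^2\le R,\qquad\sum_j(\xi_j^T\Psi\xi_j)^2\ge\frac h4\|\Psi\|_F^2\quad\text{for all symmetric }\Psi. \tag{9}$$

The first bound is a chi-square tail bound. The second is Lemma 1(c) applied to the matrices $\xi_j\xi_j^T$. Indeed, $\mathbb E(\xi_j^T\Psi\xi_j)^2\ge\frac12\|\Psi\|_F^2$, and Gaussian hypercontractivity allows the moment constant 9.

Fix $\xi$ satisfying (9). The map $v\mapsto\sum v_j\xi_j\xi_j^T$ onto the symmetric matrices then has a right inverse of norm at most $2/\sqrt h$. So there is $v\in\mathbb R^h$ with

$$\frac{\mu a^2}{8h}\sum_jv_j\xi_j\xi_j^T=\Gamma,\qquad\|v\|\le\frac{16\sqrt h}{\mu a^2}\|\Gamma\|_F\le\frac{C\sqrt{P_0}}\mu\|\Gamma\|_F. \tag{10}$$

We will compare $(V,g)$ with $(V',g-v)$. The square root of the density of $g_j$ has a weak derivative of $L^2$ norm $\pi/2$. Shifting the law of $g$ by $v$ therefore changes it by at most $\frac\pi2\|v\|$ in total variation. On the common part of the two laws, both $g$ and $g-v$ lie in $[-1,1]^h$. Fix such a $g$, so that $|v_j|\le2$ for all $j$.

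*The increments.* For $s\in[0,1]$, write $\phi,\nu,F$ for the quantities at $(V+s\Gamma,\ g-sv)$. A dot denotes the derivative in $s$. The heat equation and (10) give

$$\dot\phi+\mu\,\phi*\dot\nu=\frac\mu h\sum_jv_j\Big(\frac{a^2}{16}\partial_{\xi_j}^2\phi-\phi*\zeta_{\xi_j}\Big).$$

Put $\sigma^2=1/(4R)$. Since $V+s\Gamma-\sigma^2\xi_j\xi_j^T\succeq I/4$, the density $\phi$ is the convolution of another Gaussian density with $(\mathcal N(0,\sigma^2))_{\xi_j}$. By Lemma 4, each bracket has $L^1$ norm at most $\eta:=C/(C_5p)$. Thus $\|\dot\phi+\mu\,\phi*\dot\nu\|_1\le2\mu\eta\le\eta$.

Because $\ell b_\ell=\mu b_{\ell-1}$, we obtain $\dot F=D_s+e_s$, where

$$D_s=b_J\,\dot\phi*\nu^{*J},\qquad e_s=\sum_{\ell<J}b_\ell\,(\dot\phi+\mu\,\phi*\dot\nu)*\nu^{*\ell},\qquad\|e_s\|_1\le\eta .$$

So only the term with the maximal number of jumps fails to cancel. Using $F\ge b_J\,\phi*\nu^{*J}$ and Cauchy–Schwarz,

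$$\int\frac{D_s^2}F\le b_J\int\frac{\dot\phi^2}\phi=\frac{b_J}2\big\|(V+s\Gamma)^{-1/2}\,\Gamma\,(V+s\Gamma)^{-1/2}\big\|_F^2\le2\mu^J\|\Gamma\|_F^2 .$$

To convert this into a Hellinger bound, define pointwise

$$e^*=\int_0^1|e_s|\,ds,\qquad\tilde F_s=F_s+e^*-\int_0^se_u\,du.$$

Then $F_s\le\tilde F_s\le F_s+2e^*$ and $\partial_s\tilde F_s=D_s$. Hence

$$|\sqrt{F_1}-\sqrt{F_0}|\le\sqrt{2e^*}+\frac12\int_0^1\frac{|D_s|}{\sqrt{F_s}}\,ds .$$

Taking $L^2$ norms gives $H(F_0,F_1)\le\sqrt{2\eta}+\mu^{J/2}\|\Gamma\|_F$. For large $C_5$, the $(p-h)$-fold products of $F_0$ and $F_1$ are therefore within $0.01+\sqrt{p\mu^J}\,\|\Gamma\|_F$ in total variation.

Adding all contributions,

$$\mathrm{TV}(\mathbb Q_B,\mathbb Q_{B'})\le0.09+C\Big(\sqrt h+\frac{\sqrt{P_0}}\mu+\sqrt{p\mu^J}\Big)\|\Gamma\|_F .$$

By the choice of $\mu$, each of $h$, $P_0/\mu^2$ and $p\mu^J$ is at most $CP_+$. □

*Proof of Theorem 2.* We use Assouad's method. Let $\delta=c_0/\sqrt{nP_+}$ for a small constant $c_0$. Let $S_\omega$ be the symmetric matrix with zero diagonal and entries $\delta\omega_{ij}$ for $i<j$, where $\omega$ is uniform on $\{\pm1\}^{\binom q2}$. Put $B_\omega=\exp(S_\omega)$, and draw $A$ from the prior of Lemma 5.

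Since $P_+\ge q$, we have $\mathbb E\|S_\omega\|\le C\delta\sqrt q\le Cc_0$. So $\|S_\omega\|\le1/4$ with probability at least $0.99$. For such an $\omega$ and any neighbor $\omega'$ in the cube, both $B_\omega$ and $B_{\omega'}$ have spectra in $[\frac12,2]$, and $\|B_\omega-B_{\omega'}\|_F\le5\delta$. By Lemma 5, their data laws are within $1/4$ in total variation.

Any estimator of $\omega$ thus errs in each coordinate with probability at least $\frac12\cdot0.99\cdot\frac34>0.37$. With probability at least $0.3$, it therefore errs in at least a tenth of the coordinates.

All the $B_\omega$ have determinant one. The exponential metric increasing property [20, Chapter 6] then gives

$$\Delta_F(B_\omega,B_{\omega'})\ge\|S_\omega-S_{\omega'}\|_F.$$

Given $\hat B$, estimate $\omega$ by the index of the nearest $B_\omega$ in $\Delta_F$. By the triangle inequality, $\Delta_F(\hat B,B_\omega)\ge c\delta q$ with probability at least $0.3$ under the prior. Hence this holds with probability at least $1/4$ for some fixed $(A,\omega)$. □

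**Corollary 1.** *Let $n\ge n_0$, $nq\le p$ and $d\ge6$.*

1. *If $d\ge\log p$, then*
$$\frac{c\,\min\{p,(nq)^4\}}{(d\log p)^3}\le p_{\rm eff}\le C\min\{p,(nq)^4\log^2p\}.$$
2. *If $d$ is fixed, then $p_{\rm eff}\asymp p$ when $(nq)^4\ge p\log^3p$, and $p_{\rm eff}=o(p)$ when $(nq)^4\log^2p=o(p)$.*

*The same statements hold when the loss $\Delta$ is replaced by $\Delta_F/\sqrt q$.*

*Proof.* For either loss, Theorems 1 and 2 give $cP_-\le p_{\rm eff}\le CP_+$. In part 1, $\gamma\le6/\log p$, so $p^\gamma\le e^6$. In part 2, $\gamma\le2/3$, so $P_+/p\le(P_0/p)^{1/3}$ when $P_0\le p$. □

## 7. CONCLUSION

Without eigenvalue assumptions, and for $n\ge n_0$ and $nq\le p$, a sparse row graph raises the number of rows useful for estimating a dense column covariance from about $nq$ to about $\min\{p,(nq)^4\}$. This is sharp up to logarithms for polylogarithmic degrees $d\ge\max(6,\log p)$. For every fixed $d\ge6$, the oracle rate becomes attainable at $nq=p^{1/4}$, again up to logarithms. The hard instances have only $O(p)$ edges but are very ill-conditioned, so below this threshold sparsity cannot replace the spectral assumptions of the earlier literature.

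Three questions remain open: the exact logarithmic factors, the exact exponent below the threshold when $d$ is fixed, and the optimal rate when $n<n_0$.

## 8. REFERENCES

[1] T. Tsiligkaridis and A. O. Hero III, "Sparse covariance estimation under Kronecker product structure," *Proc. IEEE ICASSP*, 2012.

[2] B. Efron, "Are a set of microarrays independent of each other?" *Ann. Appl. Statist.*, vol. 3, 2009.

[3] T. Tsiligkaridis, A. O. Hero III, and S. Zhou, "On convergence of Kronecker graphical lasso algorithms," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[4] S. Zhou, "Gemini: Graph estimation with matrix variate normal instances," *Ann. Statist.*, vol. 42, 2014.

[5] X. Lyu, W. W. Sun, Z. Wang, H. Liu, J. Yang, and G. Cheng, "Tensor graphical model: Non-convex optimization and statistical inference," arXiv:1609.04522.

[6] H. Sun and K. Khare, "High dimensional convergence rates for sparse precision estimators for matrix-variate data," arXiv:2507.01741.

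[7] C. Franks, R. Oliveira, A. Ramachandran, and M. Walter, "Near optimal sample complexity for matrix and tensor normal models via geodesic convexity," *Ann. Statist.*, vol. 54, pp. 93–119, 2026; arXiv:2110.07583.

[8] H. He and G. Cheng, "Tensor-normal maximum likelihood estimation at the operator-norm sample threshold," arXiv:2608.10488, 2026.

[9] S. Misra, M. Vuffray, and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," *Proc. COLT*, 2020.

[10] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[11] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, "Practical sketching algorithms for low-rank matrix approximation," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[12] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, "Hutch++: Optimal stochastic trace estimation," *Proc. SOSA*, 2021.

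[13] T. T. Cai and J. Jin, "Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing," *Ann. Statist.*, vol. 38, 2010.

[14] L. Comminges, O. Collier, M. Ndaoud, and A. B. Tsybakov, "Adaptive robust estimation in sparse vector model," *Ann. Statist.*, vol. 49, 2021.

[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[16] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, 2011.

[17] R. I. Oliveira, "The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties," arXiv:1312.2903.

[18] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

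[19] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," *Proc. ICML*, 2013.

[20] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.
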